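# Bernstein-weighted restricted Schwarz multigrid at high polynomial degree: robust V-cycles and asymptotically exact W-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze multigrid with one restricted additive Schwarz postsmoothing step on vertex patches and a line search on each level. The setting is conforming simplicial finite elements of degree $p$ in dimension $d\ge2$, with a diffusion tensor that is piecewise constant on the coarsest mesh. The patch corrections are weighted by hat functions, and the weights act on Bernstein–Bézier coefficients. Our two main results hold on shape-regular meshes of bounded refinement strength, provided the coarsest degree exceeds a threshold independent of $p$, of the mesh size, and of the number of levels $J$. First, on quasi-uniform, geometrically refined hierarchies, the V-cycle contracts the energy error uniformly in $p$ and $J$. Second, on possibly graded hierarchies with bounded ratios of consecutive degrees, the W-cycle has contraction factor $O(p^{-\gamma})$, so its built-in error estimator is asymptotically exact. Here $\gamma>0$, and every $\gamma<1/2$ is admissible for constant diffusion. If the hat functions are superharmonic on their patches, an explicit shift of the weights extends the V-cycle result to all degrees. Counterexamples show that the solver can stall with a lowest-order coarse space on a general mesh, and also when the weights act on equidistant nodal values.

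**Key words.** multigrid method, restricted additive Schwarz, $p$-robustness, Bernstein polynomials, Caccioppoli inequality, a posteriori error estimate

**AMS subject classifications.** 65N55, 65N30, 65F10, 65N15

## 1. Introduction

Local solves on vertex patches are the standard route to solvers that are robust in the polynomial degree $p$. The underlying stable decompositions are due to Pavarino [18] for tensor-product elements and to Schöberl et al. [22] for triangles and tetrahedra. Falk and Winther [5] and Li and Zheng [11] treat arbitrary dimensions, the latter with variable degrees.

Miraçi, Papež, and Vohralík [15] combined additive patch smoothing (block-Jacobi) with a line search on every level. Their V-cycle is $p$-robust, and its exactly known error decrease is an estimator of the algebraic error. Innerberger et al. [8] obtained a version that is also uniform in the number of levels on bisection meshes.

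The fastest high-degree solver in [15] is not covered by these analyses. It uses the weighted restricted additive Schwarz (RAS) smoother of [14], which multiplies each patch correction by its hat function and interpolates the product. In [15, Table 5], with $J=4$ and adaptive smoothing, it needs $9,7,4,3$ iterations for $p=1,3,6,9$. This raises two questions. Does restricted smoothing converge $p$-robustly? Can it improve without limit as $p$ grows?

RAS, introduced by Cai and Sarkis [3], is nonsymmetric and lies outside abstract Schwarz theory. Frommer and Szyld [6] proved its convergence for M-matrices, a structure that high-order elements lack. Energy estimates are known with spectral coarse spaces; see Strehlow, Ma, and Scheichl [25]. With polynomial coarse spaces, weighted Schwarz smoothers have been studied experimentally [13, 24] and by local Fourier analysis [19]. Krzysik, Southworth, and Al Daas [10] show that RAS smoothing can diverge on very simple problems. We know of no earlier $p$-robust convergence proof for RAS multigrid with polynomial coarse spaces.

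We answer both questions affirmatively for the smoother obtained by applying the weights of [14] to Bernstein–Bézier coefficients in place of nodal values. For a vertex $\mathbf a$ with hat function $\psi_{\mathbf a}$, this weighting is the differential operator

$$D_{\mathbf a}v=\psi_{\mathbf a}v+p^{-1}\psi_{\mathbf a}\,(\mathbf a-x)\cdot\nabla v. \tag{1.1}$$

The second term is not small, but it is bounded uniformly in $p$ and skew-symmetric up to $O(1/p)$. In energy identities, $D_{\mathbf a}$ therefore acts like multiplication by $\psi_{\mathbf a}$, although it preserves the degree. This replaces the superapproximation property of Nitsche and Schatz [16], which is not available uniformly in $p$.

The main results assume that the coarsest degree exceeds a fixed threshold. The V-cycle then contracts uniformly in $p$ and $J$ on quasi-uniform, geometrically refined hierarchies (Theorem 6.4). On possibly graded meshes, and for bounded ratios of consecutive degrees, the W-cycle satisfies

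$$\|u_J-u_J^{i+1}\|_A\le Cp^{-\gamma}\|u_J-u_J^i\|_A,\qquad 1-Cp^{-2\gamma}\le\frac{\eta^i_{\rm alg}}{\|u_J-u^i_J\|_A}\le1 \tag{1.2}$$

(Theorem 6.5 and Corollary 6.6). Here $u_J$ is the finite element solution, $u_J^i$ are the iterates, $\|\cdot\|_A$ is the energy norm, and $\eta^i_{\rm alg}$ is the estimator. Neither result needs an angle condition, a maximum principle, or $H^2$-regularity. The behavior (1.2) is due to the restriction: with block-Jacobi smoothing it fails already for two levels (Proposition 6.7).

The degree threshold is not computed explicitly, and the constants depend on the diffusion contrast. Our theorems do not cover the nodal implementation tested in [15]. Indeed, Proposition 6.8 shows that nodal weighting fails for equidistant nodes, and that the threshold cannot be dropped on general meshes.

Section 2 fixes the setting and section 3 introduces the weights. Sections 4 and 5 define the solver and the estimator. The results are stated in section 6, and the cost is discussed in section 7. Sections 8 and 9 contain the proofs, and section 10 concludes.

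## 2. Setting

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope, let $f\in L^2(\Omega)$, and let $\mathcal T_0$ be a matching simplicial mesh of $\Omega$. The symmetric tensor $\mathcal K$ is constant on each element of $\mathcal T_0$, and we scale it so that its eigenvalues lie in $[1,\kappa]$. Set

$$A(v,w):=(\mathcal K\nabla v,\nabla w),\qquad \|v\|_A^2:=A(v,v).$$

We write $A_K$ for the contribution of an element $K$. The $L^2$-norm on a set $G$ is $\|\cdot\|_G$, without subscript for $G=\Omega$. The symbol $\perp$ refers to $A$.

### 2.2. A hierarchy of meshes and spaces

Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge 1$, be nested matching simplicial meshes, where $\mathcal T_j=\mathcal T_{j-1}$ is allowed. For degrees $1\le p_0\le\dots\le p_J=p$, put

$$V_j:=\mathbb P_{p_j}(\mathcal T_j)\cap H^1_0(\Omega).$$

We seek $u_J\in V_J$ such that $A(u_J,v)=(f,v)$ for all $v\in V_J$.

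Let $\mathcal V_j$ be the set of all vertices of $\mathcal T_j$, including those on $\partial\Omega$. A vertex $\mathbf a\in\mathcal V_j$ has hat function $\psi_{j,\mathbf a}$, patch of elements $\mathcal T_j^{\mathbf a}$, and open patch domain $\omega_j^{\mathbf a}$. Its local space is $V_j^{\mathbf a}:=V_j\cap H_0^1(\omega_j^{\mathbf a})$. The $A$-orthogonal projections onto $V_j$ and $V_j^{\mathbf a}$ are $P_j$ and $P_{j,\mathbf a}$. Functions in $H^1_0$ spaces are extended by zero.

## 3. Motivation: a partition of unity that preserves the degree

Let $K\in\mathcal T_j^{\mathbf a}$ have barycentric coordinates $\lambda_{\mathbf b}$, indexed by its vertices. Each $v\in\mathbb P_{p_j}(K)$ has a unique expansion $v=\sum_{|\mu|=p_j}c_\mu\lambda^\mu$. Up to normalization, the $c_\mu$ are its Bernstein–Bézier coefficients. Define

$$D_{j,\mathbf a}v:=\sum_{|\mu|=p_j}\frac{\mu_{\mathbf a}}{p_j}\,c_\mu\lambda^\mu\quad\text{on }K, \tag{3.1}$$

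and $D_{j,\mathbf a}v:=0$ outside the patch. The weight $\mu_{\mathbf a}/p_j$ is the value of $\psi_{j,\mathbf a}$ at the lattice point with barycentric coordinates $\mu/p_j$.

**Lemma 3.1** (algebraic properties). *Formula (1.1) holds elementwise with $p=p_j$. In particular, $D_{j,\mathbf a}1=\psi_{j,\mathbf a}$. If $v$ is continuous and piecewise of degree at most $p_j$ on the patch, and vanishes on $\partial\Omega\cap\{\psi_{j,\mathbf a}>0\}$, then $D_{j,\mathbf a}v\in V_j^{\mathbf a}$. Finally, $\sum_{\mathbf a}D_{j,\mathbf a}v=v$ for $v\in V_j$.*

*Proof.* Since $(\mathbf a-x)\cdot\nabla\lambda_{\mathbf b}=\delta_{\mathbf{ab}}-\lambda_{\mathbf b}$, we have

$$\lambda_{\mathbf a}(\mathbf a-x)\cdot\nabla\lambda^\mu=(\mu_{\mathbf a}-p_j\lambda_{\mathbf a})\lambda^\mu.$$

This identity, classical in one variable [12], gives (1.1). The trace on a face and the coefficients attached to that face determine each other. The weights depend only on the lattice point, vanish on the face opposite $\mathbf a$, and sum to one over $\mathbf a$. The remaining claims follow. ∎

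The restricted Schwarz operator is $B_j:=\sum_{\mathbf a}D_{j,\mathbf a}P_{j,\mathbf a}$. For $y\in V_j$,

$$y-B_jy=\sum_{\mathbf a\in\mathcal V_j}D_{j,\mathbf a}(y-P_{j,\mathbf a}y). \tag{3.2}$$

Each $y-P_{j,\mathbf a}y$ is discrete harmonic on its patch. After a good coarse correction, its energy should concentrate near the patch boundary, where the weight vanishes. The same mechanism is used with spectral coarse spaces in [25].

## 4. Multilevel solver

Fix a shift $\theta\ge0$. The restricted smoother corresponds to $\theta=0$. A positive shift is used only in Theorem 6.4(iii).

**Definition 4.1** (step on level $j$). Let $w\in V_J$ be the current approximation.

1. For $j=0$, find $\rho_0\in V_0$ with $A(\rho_0,v)=(f,v)-A(w,v)$ for all $v\in V_0$, and set $\lambda_0:=1$.
2. For $j\ge1$, find $\rho_{j,\mathbf a}\in V_j^{\mathbf a}$, independently for each $\mathbf a\in\mathcal V_j$, such that
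$$A(\rho_{j,\mathbf a},v)=(f,v)-A(w,v)\qquad\forall v\in V_j^{\mathbf a}.$$
With the convention $0/0:=0$, set
$$\rho_j:=\sum_{\mathbf a\in\mathcal V_j}\Big(D_{j,\mathbf a}+\frac\theta{p_j}\Big)\rho_{j,\mathbf a},\qquad \lambda_j:=\frac{(f,\rho_j)-A(w,\rho_j)}{\|\rho_j\|_A^2}. \tag{4.1}$$
3. Replace $w$ by $w+\lambda_j\rho_j$.

Taking $\rho_j=\sum_{\mathbf a}\rho_{j,\mathbf a}$ instead gives the block-Jacobi step of [15].

**Definition 4.2** (cycles). A V-cycle maps $u_J^i$ to $u_J^{i+1}$ by steps on the levels $0,1,\dots,J$. A W-cycle uses the sequence of levels $\mathsf W_J$, where $\mathsf W_0:=(0)$ and $\mathsf W_j:=(\mathsf W_{j-1},\mathsf W_{j-1},j)$.

Every step subtracts from the error its orthogonal projection onto the span of $\rho_j$. Hence, as in [15, Theorem 4.7],

$$\|u_J-u_J^{i+1}\|_A^2=\|u_J-u_J^i\|_A^2-\sum_{\text{steps}}\|\lambda_j\rho_j\|_A^2. \tag{4.2}$$

The error therefore never grows. It may fail to decrease, because a restricted direction can be orthogonal to it.

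## 5. A posteriori estimator on the algebraic error

Following [15], define

$$\eta_{\rm alg}^i:=\Big(\sum_{\text{steps}}\|\lambda_j\rho_j\|_A^2\Big)^{1/2},$$

where the sum runs over the cycle starting from $u_J^i$. By (4.2), this computable quantity never exceeds $\|u_J-u_J^i\|_A$.

## 6. Main results

### 6.1. Mesh assumptions

Write $h_K:=\operatorname{diam}K$. The first assumption is always in force.

**Assumption 6.1** (shape regularity and refinement strength). All meshes are shape-regular with a common parameter $\kappa_{\mathcal T}$. There is $C_{\rm ref}>0$ such that $h_{K'}\ge C_{\rm ref}h_K$ whenever $K'\in\mathcal T_j$ lies in $K\in\mathcal T_{j-1}$.

The second assumption is needed for the V-cycle only.

**Assumption 6.2** (quasi-uniform geometric refinement). There are $h_0>0$, $\beta\in(0,1)$, and $C_{\rm qu}>0$ such that $C_{\rm qu}h_j\le h_K\le h_j:=\beta^jh_0$ for all $j$ and all $K\in\mathcal T_j$.

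The third serves only to admit low degrees.

**Assumption 6.3** (superharmonic hat functions). For all $j\ge1$ and $\mathbf a\in\mathcal V_j$, we have $A(\psi_{j,\mathbf a},\varphi)\ge0$ for every nonnegative $\varphi\in H_0^1(\omega_j^{\mathbf a})$.

This holds for constant $\mathcal K$ and convex patches, since each hat function is then concave on its patch. By elementwise integration by parts, it also holds for scalar $\mathcal K$ on meshes without obtuse dihedral angles.

The *data* are $d$, $\kappa$, the Lipschitz constant of $\partial\Omega$, $\kappa_{\mathcal T}$, and $C_{\rm ref}$, together with $\beta$ and $C_{\rm qu}$ when Assumption 6.2 is used. We also need the computable number

$$\sigma:=\max_{j,\ \mathbf a\in\mathcal V_j,\ K\in\mathcal T_j^{\mathbf a}}\ \max_{x\in K}\ |\mathcal K^{-1/2}(\mathbf a-x)|\,|\mathcal K^{1/2}\nabla\psi_{j,\mathbf a}|.$$

It is at least $1$ and is bounded in terms of the data.

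### 6.2. Main results

**Theorem 6.4** ($p$- and $J$-robust V-cycle). *Let Assumptions 6.1 and 6.2 hold. There are $p_*\in\mathbb N$ and $\alpha<1$, depending only on the data, such that the V-cycle satisfies*

$$\|u_J-u_J^{i+1}\|_A\le\alpha\|u_J-u_J^i\|_A\qquad\forall u^i_J\in V_J$$

*in each of the following cases:*

*(i) $\theta=0$ and $p_0\ge p_*$;*

*(ii) Assumption 6.3 holds, $\theta=0$, and each $p_j$, $j\ge1$, equals $1$ or is at least $p_*$;*

*(iii) Assumption 6.3 holds, $\theta=\sigma$, and the degrees are arbitrary.*

Let $\alpha_j$ be the worst-case contraction factor of the sequence $\mathsf W_j$ on errors in $V_j$. Thus $\alpha_0=0$, and $\alpha_J$ is the contraction factor of the W-cycle.

**Theorem 6.5** (vanishing contraction factor). *Let Assumption 6.1 hold and let $\theta=0$. There is $s_0\in(0,1/2]$, depending only on the data, with the following property; for constant $\mathcal K$ one can take $s_0=1/2$. For every $\gamma\in(0,s_0)$ there is $C_*$, depending only on $\gamma$ and the data, such that*

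$$\alpha_j\le C_*\big(p_{j-1}^{-\gamma}+\alpha_{j-1}^2\big),\qquad 1\le j\le J. \tag{6.1}$$

*In particular, the two-level factor satisfies $\alpha_1\le C_*p_0^{-\gamma}$ for all $p_1\ge p_0\ge1$. If $p_j\le Rp_{j-1}$ for all $j$ and $p_0^\gamma\ge4C_*^2R^{2\gamma}$, then, for every $J$,*

$$\alpha_J\le2C_*R^\gamma p^{-\gamma}. \tag{6.2}$$

The coarsest degree in (6.2) need not grow with $p$. For example, one may fix a sufficiently large $p_0$ and double the degree on each level, with or without mesh refinement.

### 6.3. Additional results

**Corollary 6.6** (efficiency and asymptotic exactness). *In the setting of Theorem 6.4,*

$$\sqrt{1-\alpha^2}\,\|u_J-u_J^i\|_A\le\eta^i_{\rm alg}\le\|u_J-u_J^i\|_A.$$

*Under the hypotheses of (6.2), the W-cycle estimator satisfies*

$$\big(1-4C_*^2R^{2\gamma}p^{-2\gamma}\big)\|u_J-u_J^i\|_A\le\eta^i_{\rm alg}\le\|u_J-u_J^i\|_A.$$

*Proof.* Insert the contraction bounds into (4.2), and use $\sqrt{1-t}\ge1-t$ on $[0,1]$. ∎

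The next two statements concern $J=1$ and $\mathcal T_1=\mathcal T_0$. The V- and W-cycles then coincide.

**Proposition 6.7** (lower bound for block-Jacobi). *There is $R_0=R_0(d)$ with the following property. If $\mathcal T_0$ has an interior face and $p_1\ge R_0p_0$, then the cycle with block-Jacobi smoothing and optimal step-size has contraction factor at least $1/(4(d+1))$.*

We say that a solver *stalls* if a cycle leaves some nonzero error unchanged. The estimator vanishes for that error.

**Proposition 6.8** (two obstructions). *Let $d=2$, $\mathcal K=I$, $p_0=1$, and $\theta=0$.*

*(a) Replace $D_{1,\mathbf a}v$ by the degree-$p$ Lagrange interpolant of $\psi_{1,\mathbf a}v$ at equidistant nodes. On the unit square split into two triangles, where Assumption 6.3 holds, the solver stalls for all sufficiently large $p$.*

*(b) There is a fixed mesh of three triangles on which the solver with the weights (3.1) stalls for all sufficiently large $p$.*

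## 7. Complexity of the solver

The patch problems are those of block-Jacobi and can be solved in parallel. In the Bernstein basis, (3.1) is a diagonal scaling. Since (3.1) is affine invariant, any other reference basis requires only $d+1$ reference matrices per degree. Applying them costs no more, in order of magnitude, than substitution with dense patch factors.

A W-cycle visits level $j$ exactly $2^{J-j}$ times. If the cost of a step grows by a fixed factor greater than two per level, its total smoothing cost is a bounded multiple of one finest-level step. The growth factor is about $2^d$ for uniform refinement. It is asymptotically $4^d$ for degree doubling with dense patch factors.

## 8. Proofs of Theorems 6.4 and 6.5

The notation $\lesssim$ hides constants that depend only on the data and on the exponents $\gamma<s$ fixed in section 8.2. We use the norms

$$\|v\|_{(j)}^2:=\|v\|_A^2+\sum_{K\in\mathcal T_j}h_K^{-2}\|v\|_K^2,\qquad |v|_{j,\mathbf a}^2:=\sum_{K\in\mathcal T_j^{\mathbf a}}\big(h_K^{-2}\|v\|_K^2+h_K^{-1}\|v\|_{\partial K}^2\big).$$

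The second has scalar product $(\cdot,\cdot)_{j,\mathbf a}$. For $j\ge1$, set

$$r_j(y)^2:=\sum_{\mathbf a}\|P_{j,\mathbf a}y\|_A^2,\qquad \ell_j(y)^2:=\sum_{\mathbf a}|P_{j,\mathbf a}y|_{j,\mathbf a}^2,$$

and let $r_0(y):=\|P_0y\|_A$. These are seminorms. The trace and Friedrichs inequalities and finite overlap give $\ell_j(y)\lesssim r_j(y)\lesssim\|y\|_A$.

### 8.1. Properties of the weights

In the next two lemmas, $D$, $\psi$, $\omega$, and $p$ stand for $D_{j,\mathbf a}$, $\psi_{j,\mathbf a}$, $\omega_j^{\mathbf a}$, and $p_j$.

**Lemma 8.1** (stability and energy identity). *For $K\in\mathcal T_j^{\mathbf a}$ and $v\in\mathbb P_p(K)$,*

$$\|\nabla Dv\|_K\lesssim\|\psi^{1/2}\nabla v\|_K+h_K^{-1}\|v\|_K+p^{-1}\|\nabla v\|_K, \tag{8.1}$$

$$A_K(v,Dv)=A_K(v,\psi v)+\frac1p\int_Kq(\nabla v), \tag{8.2}$$

$$A_K(v,\psi v)=\int_K\psi\,\mathcal K\nabla v\cdot\nabla v+\frac12\int_{\partial K}(\mathcal K\nabla\psi\cdot n)\,v^2. \tag{8.3}$$

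*Here $q$ is an $x$-dependent quadratic form, independent of $p$, with*

$$-\tfrac\sigma2\,\mathcal K\xi\cdot\xi\le q(\xi)\le\tfrac{\sigma+d}2\,\mathcal K\xi\cdot\xi. \tag{8.4}$$

*Proof.* Put $Y:=\psi(\mathbf a-x)$. Differentiating (1.1) gives

$$\nabla Dv=\nabla(\psi v)+\frac1p\Big[(Y\cdot\nabla)\nabla v+\big((\mathbf a-x)\cdot\nabla v\big)\nabla\psi-\psi\nabla v\Big]. \tag{8.5}$$

Write $x=\mathbf a+t(x'-\mathbf a)$, with $x'$ on the face opposite $\mathbf a$. Then $\psi=1-t$, $Y\cdot\nabla=-t(1-t)\partial_t$, and the volume element is a constant multiple of $t^{d-1}\,dt\,dx'$. For a polynomial $\pi(t)$ of degree at most $k$, expansion in the Jacobi polynomials for the weight $t^{d-1}(1-t)$ and their differential equation [26] give

$$\int_0^1t^{d}(1-t)^2|\pi'|^2\,dt\le k(k+d+1)\int_0^1t^{d-1}(1-t)\pi^2\,dt.$$

Apply this to each component of $\nabla v$, with $k=p-1$, and use $t^{d+1}\le t^d$. We obtain

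$$\|(Y\cdot\nabla)\nabla v\|_K^2\le(p-1)(p+d)\|\psi^{1/2}\nabla v\|_K^2.$$

With (8.5), this proves (8.1).

Next, $Y\cdot n=0$ on $\partial K$ and $\operatorname{div}Y=1-(d+1)\psi$. Therefore

$$\int_K\mathcal K\nabla v\cdot(Y\cdot\nabla)\nabla v=-\frac12\int_K\big(1-(d+1)\psi\big)\mathcal K\nabla v\cdot\nabla v.$$

Testing (8.5) with $\mathcal K\nabla v$ thus yields (8.2) with

$$q(\xi)=\big((\mathbf a-x)\cdot\xi\big)(\mathcal K\nabla\psi\cdot\xi)+\tfrac12\big((d-1)\psi-1\big)\mathcal K\xi\cdot\xi.$$

The vectors $X=\mathcal K^{-1/2}(\mathbf a-x)$ and $G=\mathcal K^{1/2}\nabla\psi$ satisfy $X\cdot G=1-\psi$ and $|X||G|\le\sigma$. The extreme eigenvalues of the symmetric part of $XG^T$ are $(X\cdot G\pm|X||G|)/2$. Hence $q(\xi)/(\mathcal K\xi\cdot\xi)$ lies between $((d-2)\psi-\sigma)/2$ and $((d-2)\psi+\sigma)/2$, which gives (8.4).

Finally, (8.3) follows from the divergence theorem, since $\mathcal K\nabla\psi$ is constant on $K$. ∎

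By (8.1), $\sum_{\mathbf a}\|D_{j,\mathbf a}v\|_A^2\lesssim\|v\|_{(j)}^2$ for $v\in V_j$. This is an explicit stable decomposition of the kind first obtained in [22]. Since $A(y,v)=\sum_{\mathbf a}A(P_{j,\mathbf a}y,D_{j,\mathbf a}v)$, we get

$$|A(y,v)|\lesssim r_j(y)\|v\|_{(j)}\quad\forall v\in V_j,\qquad\qquad\|B_jy\|_A\lesssim r_j(y). \tag{8.6}$$

The second bound uses (8.1) and the Friedrichs inequality. The first also holds, trivially, for $j=0$.

**Lemma 8.2** (discrete Caccioppoli inequality). *Let $z$ satisfy the conditions of Lemma 3.1 on the patch, and let $A(z,v)=0$ for all $v\in V_j^{\mathbf a}$. Then*

$$\|\psi^{1/2}\nabla z\|_\omega+\|Dz\|_A\lesssim|z|_{j,\mathbf a}+p^{-1/2}\|\nabla z\|_\omega.$$

*Proof.* Since $Dz\in V_j^{\mathbf a}$, we have $A(z,Dz)=0$. Now (8.2)–(8.4) bound the first term, and (8.1) bounds the second. ∎

### 8.2. Duality on patches

For $w\in H_0^1(\omega_j^{\mathbf a})$, define

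$$N_{j,\mathbf a}(w):=\sup_{0\ne v\in H_0^1(\omega_j^{\mathbf a})}\frac{A(w,v)}{|v|_{j,\mathbf a}}.$$

We use two known facts about a bounded Lipschitz domain $\omega$ and $0<s<1/2$:

- The inverse Dirichlet Laplacian maps $H^{s-1}(\omega)$ boundedly into $H^{1+s}(\omega)\cap H^1_0(\omega)$ [9, 20].
- Extension by zero is bounded from $H^s(\omega)$ to $H^s(\mathbb R^d)$. In particular, the indicator function of $\omega$ is a multiplier on $H^s(\mathbb R^d)$ [7].

The bounds depend only on $s$, $d$, and the Lipschitz character of $\omega$.

**Lemma 8.3** (patch regularity). *There is $s_0$ as described in Theorem 6.5 such that, for $0<s<s_0$, $h:=\operatorname{diam}\omega_j^{\mathbf a}$, and $w\in H_0^1(\omega_j^{\mathbf a})$,*

$$h^{-1}\|w\|+\|\nabla w\|+h^s|\nabla w|_{H^s(\mathbb R^d)}\lesssim N_{j,\mathbf a}(w).$$

*Proof.* Scale to $h=1$ and write $\omega=\omega_j^{\mathbf a}$. The boundary of $\omega$ consists of the faces opposite $\mathbf a$ and of the faces of $\partial\Omega$ containing $\mathbf a$. Some ball of radius $r_\circ\gtrsim1$ lies on the inner side of all their hyperplanes. For an interior vertex, center it at $\mathbf a$. For a boundary vertex, move the center a small fixed distance along the inward axis of a Lipschitz chart. Thus $\omega$ is star-shaped with respect to this ball, and its Lipschitz character is controlled by the data.

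By the trace theorem, the functional $A(w,\cdot)$ has norm $\lesssim N_{j,\mathbf a}(w)$ in $H^{s-1}(\omega)$ for each $s<1/2$. For constant $\mathcal K$, a linear change of variables and the two facts above finish the proof.

Otherwise we use a perturbation argument as in [2]. Define $T$ on $H^1_0(\omega)$ by

$$(\nabla Tw,\nabla v)=((I-\mathcal K/\kappa)\nabla w,\nabla v)\qquad\forall v\in H^1_0(\omega).$$

Its norm with respect to $\|\nabla\cdot\|$ is at most $1-1/\kappa$. By the two facts, its norm on $X:=H_0^1(\omega)\cap H^{5/4}(\mathbb R^d)$ is at most some $C\lesssim1$. Its norm on the interpolation space $[H_0^1(\omega),X]_{4s}$ is therefore at most $(1-1/\kappa)^{1-4s}C^{4s}$. This is less than one for $s$ below some $s_0\in(0,1/4]$.

Now $(\nabla(w-Tw),\nabla v)=A(w,v)/\kappa$, so $\|w-Tw\|_X\lesssim N_{j,\mathbf a}(w)$. The Neumann series bounds $w$ in the interpolation space, which embeds into $H^{1+s}(\mathbb R^d)$. ∎

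From now on, fix $0<\gamma<s<s_0$. Constants $C_m$ may additionally depend on an integer $m\ge1$.

**Lemma 8.4** (local approximation). *Let $0\le k\le j\le k+m$, and let $w$ and $h$ be as in Lemma 8.3. There is $\Pi_kw\in V_k$, vanishing on the elements of $\mathcal T_k$ that do not meet $\omega_j^{\mathbf a}$, such that*

$$\|w-\Pi_kw\|_A+h^{-1}\|w-\Pi_kw\|\le C_mp_k^{-\gamma}N_{j,\mathbf a}(w).$$

*In particular, $\Pi_jw\in V_j^{\mathbf a}$.*

*Proof.* Normalize to $h=1$ and $N_{j,\mathbf a}(w)=1$. Constants in this proof may depend on $m$. For bounded $p_k$ we can take $\Pi_kw=0$, so let $p_k$ be large. Put $t:=p_k^{-\gamma/s}$ and $\omega:=\omega_j^{\mathbf a}$.

*Smoothing.* Place the origin at the center of the ball from the previous proof. Mollify $w(\cdot/(1-t))$ with radius $r_\circ t/2$ to obtain $\tilde w$. Its support has distance at least $r_\circ t/2$ from $\mathbb R^d\setminus\omega$. Lemma 8.3 and interpolation between $H^1$ and $H^2$ give

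$$\|w-\tilde w\|_{H^1}\le Ct^s=Cp_k^{-\gamma}.$$

Also $\|\tilde w\|_{H^n}\le C(n)t^{-n}$ for every $n\ge1$. Take a cube $Q$ of bounded size containing all elements of $\mathcal T_k$ that meet $\omega$. Polynomial approximation on cubes [1] provides $\pi$ of total degree at most $p_k/2$ with

$$\|\tilde w-\pi\|_{H^1(Q)}\le C(n)p_k^{1-n}\|\tilde w\|_{H^n}\le C(n)p_k(p_kt)^{-n}.$$

*Cutoff.* Let $\Sigma$ be the set of subsimplices of $\mathcal T_k$, of any dimension, whose relative interior meets $\omega$. Their number is bounded, and none lies in $\partial\Omega$. With $\nu:=\lfloor p_k/(2(d+1)\#\Sigma)\rfloor$, define

$$\Theta_\tau:=\prod_{\mathbf b\text{ vertex of }\tau}\big(1-(1-\psi_{k,\mathbf b})^\nu\big),\qquad\Theta:=1-\prod_{\tau\in\Sigma}(1-\Theta_\tau).$$

Then $\Theta$ is continuous and piecewise of degree at most $p_k/2$. It vanishes on $\partial\Omega$ and on the elements not meeting $\omega$. Moreover, $0\le\Theta\le1$ and $|\nabla\Theta|\le Cp_k$.

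For $x\in\operatorname{supp}\tilde w$, let $\tau$ be spanned by the vertices with $\psi_{k,\mathbf b}(x)\ge ct$. The relative interior of $\tau$ contains a point within distance $Cct$ of $x$. Hence $\tau\in\Sigma$ if $c$ is a small enough constant. It follows that

$$|1-\Theta|+|\nabla\Theta|\le Cp_k\exp(-c'p_kt)\qquad\text{on }\operatorname{supp}\tilde w.$$

Set $\Pi_kw:=\Theta\pi$. Then $\tilde w-\Pi_kw=(1-\Theta)\tilde w+\Theta(\tilde w-\pi)$. Since $p_kt=p_k^{1-\gamma/s}$, both terms decay in $H^1$ faster than any power of $p_k$. ∎

For fixed $j$ and $k$, the supports in Lemma 8.4 overlap at most $C_m$ times as $\mathbf a$ varies. On each of them, the diameters of the elements of $\mathcal T_j$ are comparable to $h$ up to $C_m$.

Under Assumption 6.2, a sum $w=\sum_{\mathbf a\in\mathcal V_j}w_{\mathbf a}$ with $w_{\mathbf a}\in H_0^1(\omega_j^{\mathbf a})$ satisfies

$$h_j^{-1}\|w\|+\|\nabla w\|+h_j^s|\nabla w|_{H^s(\mathbb R^d)}\lesssim\Big(\sum_{\mathbf a}N_{j,\mathbf a}(w_{\mathbf a})^2\Big)^{1/2}. \tag{8.7}$$

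This follows from Lemma 8.3, because at most $2(d+1)$ summands contribute at almost every pair of points in the Slobodeckij integral.

For $v\in H^1_0(\Omega)$, let $c_{j,\mathbf a}(v)$ be its mean on $\omega_j^{\mathbf a}$ if $\mathbf a$ is interior, and zero otherwise. Define the Clément-type interpolant and the oscillation

$$I_jv:=\sum_{\mathbf a}c_{j,\mathbf a}(v)\psi_{j,\mathbf a},\qquad M_j(v)^2:=\sum_{\mathbf a}|v-c_{j,\mathbf a}(v)|_{j,\mathbf a}^2.$$

We have $\nabla I_jv=\sum_{\mathbf a}(c_{j,\mathbf a}(v)-v)\nabla\psi_{j,\mathbf a}$ and $v-I_jv=\sum_{\mathbf a}(v-c_{j,\mathbf a}(v))\psi_{j,\mathbf a}$. With the Poincaré, Friedrichs, and trace inequalities, these identities give

$$\|I_jv\|_A^2+\sum_{K\in\mathcal T_j}h_K^{-2}\|v-I_jv\|_K^2\lesssim M_j(v)^2\lesssim\|v\|_A^2. \tag{8.8}$$

**Lemma 8.5** (oscillation of a Galerkin error). *Let $y\in H_0^1(\Omega)$.*

*(a) If $j\ge1$ and $y\perp V_{j-1}$, then $M_j(y)\lesssim p_{j-1}^{-\gamma}\|y\|_A$.*

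*(b) If Assumption 6.2 holds, $i>j\ge0$, and $y\perp V_{i-1}$, then $M_j(y)\lesssim\beta^{s(i-j)}\|y\|_A$.*

*Proof.* Define $z\in H_0^1(\Omega)$ by

$$A(z,v)=\mathcal L(v):=\sum_{\mathbf b}\big(y-c_{j,\mathbf b}(y),\,v-c_{j,\mathbf b}(v)\big)_{j,\mathbf b}\qquad\forall v\in H^1_0(\Omega).$$

By (8.8), $\|z\|_A\lesssim M_j(y)$. Put $z_0:=I_{\max(j-1,0)}z$, $z':=z-z_0$, and $w_{\mathbf a}:=\psi_{j,\mathbf a}z'$. In both cases $y\perp z_0$, so

$$M_j(y)^2=A\Big(y,\sum_{\mathbf a}w_{\mathbf a}\Big). \tag{8.9}$$

Let $v\in H_0^1(\omega_j^{\mathbf a})$ and $\psi=\psi_{j,\mathbf a}$. The product rule and elementwise integration by parts give

$$A(w_{\mathbf a},v)=\mathcal L(\psi v)+\sum_{K\in\mathcal T_j^{\mathbf a}}\int_{\partial K}v\,\mathcal K(z'\nabla\psi-\psi\nabla z_0)\cdot n-2\int_{\omega_j^{\mathbf a}}v\,\mathcal K\nabla\psi\cdot\nabla z'.$$

No derivative of $v$ appears on the right. Thus, with $\mathbf b$ running over the vertices of the patch,

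$$N_{j,\mathbf a}(w_{\mathbf a})\lesssim\sum_{\mathbf b}|y-c_{j,\mathbf b}(y)|_{j,\mathbf b}+|z'|_{j,\mathbf a}+\|\nabla z_0\|_{\omega_j^{\mathbf a}}+\|\nabla z'\|_{\omega_j^{\mathbf a}}.$$

By (8.8), the trace inequality, and Assumption 6.1, we conclude that $\sum_{\mathbf a}N_{j,\mathbf a}(w_{\mathbf a})^2\lesssim M_j(y)^2$.

For (a), subtract $\sum_{\mathbf a}\Pi_{j-1}w_{\mathbf a}$ in (8.9) and apply Lemma 8.4 with $m=1$. For (b), subtract the piecewise affine Scott–Zhang interpolant [23] of $w=\sum_{\mathbf a}w_{\mathbf a}$ on $\mathcal T_{i-1}$. Its energy error is $\lesssim h_{i-1}^s|\nabla w|_{H^s}$, and (8.7) applies. ∎

**Lemma 8.6** (weak norms of the patch corrections). *Let $y\in V_J$.*

*(a) If $j\ge1$ and $y\perp V_{j-1}$, then $\ell_j(y)\lesssim p_{j-1}^{-\gamma}\|y\|_A$.*

*(b) Let Assumption 6.2 hold, let $m\ge1$ and $0\le k<J$, and put $\mathcal I_k:=\{k+1,\dots,\min(k+m,J)\}$. There is a threshold $\bar p(m)$, independent of $k$ and $J$, such that $p_k\ge\bar p(m)$ implies*

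$$\sum_{j\in\mathcal I_k}\ell_j(y)^2\lesssim r_k(y)^2+\frac1m\sum_{j\in\mathcal I_k}r_j(y)^2. \tag{8.10}$$

*The hidden constant is independent of $m$.*

*Proof.* We omit the argument $y$. Let $k<j\le k+m$ and $\rho_{\mathbf a}:=P_{j,\mathbf a}y$. Define $w_{\mathbf a}\in H_0^1(\omega_j^{\mathbf a})$ by $A(w_{\mathbf a},v)=(\rho_{\mathbf a},v)_{j,\mathbf a}$ for all $v\in H_0^1(\omega_j^{\mathbf a})$. Then $N_{j,\mathbf a}(w_{\mathbf a})\le|\rho_{\mathbf a}|_{j,\mathbf a}$.

Put $w^j:=\sum_{\mathbf a}w_{\mathbf a}$ and $v^j:=\sum_{\mathbf a}\Pi_kw_{\mathbf a}\in V_k$. Since $\Pi_jw_{\mathbf a}\in V_j^{\mathbf a}$,

$$\ell_j^2=\sum_{\mathbf a}A(w_{\mathbf a}-\Pi_jw_{\mathbf a},\rho_{\mathbf a})+A\Big(y,\sum_{\mathbf a}(\Pi_jw_{\mathbf a}-\Pi_kw_{\mathbf a})\Big)+A(y,v^j).$$

Lemma 8.4 and (8.6) give

$$\ell_j^2\le C_mp_k^{-\gamma}\ell_jr_j+A(y,v^j),\qquad\|v^j-w^j\|_{(k)}\le C_mp_k^{-\gamma}\ell_j. \tag{8.11}$$

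Taking $k=j-1$ and $m=1$ proves (a).

For (b), put $L^2:=\sum_{j\in\mathcal I_k}\ell_j^2$ and $S^2:=\sum_{j\in\mathcal I_k}r_j^2$. For $j\le i$ in $\mathcal I_k$, Plancherel's theorem, Hölder's inequality, and (8.7) give

$$|(\nabla w^j,\nabla w^i)|\lesssim|\nabla w^j|_{H^s(\mathbb R^d)}\|w^i\|^s\|\nabla w^i\|^{1-s}\lesssim\beta^{s(i-j)}\ell_j\ell_i.$$

Also $h_k^{-1}\|w^j\|\lesssim\beta^{j-k}\ell_j$. Hence $\|\sum_{j\in\mathcal I_k}w^j\|_{(k)}\lesssim L$, independently of $m$. Summing (8.11) and using (8.6) on level $k$, we find

$$L^2\le C_mp_k^{-\gamma}LS+C(1+C_mp_k^{-\gamma})\,r_kL.$$

It remains to choose $\bar p(m)$ so that $C_m\bar p(m)^{-\gamma}\le m^{-1/2}$. ∎

### 8.3. Proof of Theorem 6.5

Let $y\in V_j$ with $y\perp V_{j-1}$. The functions $z_{\mathbf a}:=y-c_{j,\mathbf a}(y)-P_{j,\mathbf a}y$ satisfy the hypotheses of Lemma 8.2. By (3.2) and $D_{j,\mathbf a}1=\psi_{j,\mathbf a}$,

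$$y-B_jy=I_jy+\sum_{\mathbf a}D_{j,\mathbf a}z_{\mathbf a}.$$

We apply (8.8) and Lemma 8.2, and then Lemmas 8.5(a) and 8.6(a). Since $\gamma<1/2$,

$$\|y-B_jy\|_A\lesssim M_j(y)+\ell_j(y)+p_j^{-1/2}\|y\|_A\lesssim p_{j-1}^{-\gamma}\|y\|_A. \tag{8.12}$$

Now let $e\in V_j$ be any error. Steps on levels below $j$ depend only on $P_{j-1}e$ and leave $y:=e-P_{j-1}e$ unchanged. After two copies of $\mathsf W_{j-1}$, the error is therefore $y+z$, where $z\in V_{j-1}$ and $\|z\|_A\le\alpha_{j-1}^2\|e\|_A$.

The line search on level $j$ does at least as well as the step-size $1$. By (8.12) and (8.6), the final error has norm at most

$$\|y-B_jy\|_A+\|z-B_jz\|_A\lesssim\big(p_{j-1}^{-\gamma}+\alpha_{j-1}^2\big)\|e\|_A.$$

This is (6.1).

For (6.2), suppose that $\alpha_{j-1}\le2C_*R^\gamma p_{j-1}^{-\gamma}$, which is true for $j=1$. The condition on $p_0$ gives $\alpha_{j-1}^2\le p_{j-1}^{-\gamma}$. Hence $\alpha_j\le2C_*p_{j-1}^{-\gamma}\le2C_*R^\gamma p_j^{-\gamma}$, and induction concludes the proof. ∎

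### 8.4. Proof of Theorem 6.4

Take $s=s_0/2$ and $\gamma=s_0/4$. Let $e:=u_J-u_J^i$, let $\delta_j:=\lambda_j\rho_j$ be the corrections, and put $\eta_j:=\|\delta_j\|_A$. The error entering level $j$ is $y_j:=e-\sum_{k<j}\delta_k$. By (4.2), it suffices to prove $\|e\|_A^2\lesssim\sum_j\eta_j^2$.

**Lemma 8.7** (reduction to the patch corrections). *Under Assumption 6.2, for $\delta_0=P_0e$ and arbitrary $\delta_j\in V_j$, $j\ge1$,*

$$\|e\|_A^2\lesssim\sum_{j=0}^J\eta_j^2+\sum_{j=1}^Jr_j(y_j)^2.$$

*Proof.* Put $e_j:=(P_j-P_{j-1})e$ and $g_k:=e-P_ke=\sum_{j>k}e_j$. Lemma 8.5(b) gives $M_k(g_k)\lesssim\sum_{j>k}\beta^{s(j-k)}\|e_j\|_A$. Young's convolution inequality then yields

$$\sum_{k=0}^JM_k(g_k)^2\lesssim\|e\|_A^2. \tag{8.13}$$

Define $v_0:=P_0e+I_0g_0$ and, for $j\ge1$,

$$v_j:=e_j+I_jg_j-I_{j-1}g_{j-1}=(g_{j-1}-I_{j-1}g_{j-1})-(g_j-I_jg_j)\in V_j.$$

Use the first expression for the energy norm and the second for the $L^2$-norm. By (8.8) and (8.13),

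$$\|v_0\|_A^2+\sum_{j\ge1}\|v_j\|_{(j)}^2+\sum_{k\ge0}\|I_kg_k\|_A^2\lesssim\|e\|_A^2.$$

Moreover, $\sum_jv_j=e$, $\sum_{j>k}v_j=g_k-I_kg_k$, and $\delta_k\perp g_k$. Therefore

$$\|e\|_A^2=\sum_{j=0}^JA\Big(y_j+\sum_{k<j}\delta_k,\,v_j\Big)=A(\delta_0,v_0)+\sum_{j=1}^JA(y_j,v_j)-\sum_{k=0}^{J-1}A(\delta_k,I_kg_k).$$

We conclude by (8.6) and the Cauchy–Schwarz inequality. ∎

**Lemma 8.8** (Gårding inequality for the smoother). *There is a threshold $p'$, depending only on the data, such that for $j\ge1$, $\theta=0$, and $p_j\ge p'$,*

$$r_j(y_j)^2\lesssim\eta_j^2+\ell_j(y_j)^2. \tag{8.14}$$

*Under Assumption 6.3, the stronger bound $r_j(y_j)\lesssim\eta_j$ holds for $\theta=0$ if $p_j=1$ or $p_j\ge p'$, and for $\theta=\sigma$ and every $p_j$.*

*Proof.* Drop the level index, so that $p=p_j$, $y=y_j$, and $\rho_{\mathbf a}=P_{j,\mathbf a}y$. Put

$$E^2:=\sum_{\mathbf a}\int\psi_{\mathbf a}\mathcal K\nabla\rho_{\mathbf a}\cdot\nabla\rho_{\mathbf a},\qquad Z:=\sum_{\mathbf a}A(\rho_{\mathbf a},\psi_{\mathbf a}\rho_{\mathbf a}).$$

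The function $v:=\sum_{\mathbf a}\rho_{\mathbf a}$ satisfies $\|v\|_{(j)}\lesssim r$ and

$$r^2=A(y,v)=\sum_{\mathbf a}A(\rho_{\mathbf a},D_{\mathbf a}v).$$

Polarization of (8.2) and (8.3) gives, on each element of the patch,

$$A_K(\rho_{\mathbf a},D_{\mathbf a}v)=-A_K(v,D_{\mathbf a}\rho_{\mathbf a})+2\int_K\psi_{\mathbf a}\mathcal K\nabla\rho_{\mathbf a}\cdot\nabla v+\int_{\partial K}(\mathcal K\nabla\psi_{\mathbf a}\cdot n)\rho_{\mathbf a}v+\frac2p\int_Kq(\nabla\rho_{\mathbf a},\nabla v).$$

By (8.1) and the trace inequality, $r^2\lesssim(E+\ell+r/p)\,r$. Thus there is $p''$, depending only on the data, such that

$$r^2\lesssim E^2+\ell^2\qquad\text{for }p\ge p''. \tag{8.15}$$

For $\theta\in\{0,\sigma\}$, the direction $\rho$ of (4.1) satisfies $\|\rho\|_A\lesssim r$. Also $A(y,D_{\mathbf a}\rho_{\mathbf a})=A(\rho_{\mathbf a},D_{\mathbf a}\rho_{\mathbf a})$. Hence (8.2) and (8.4) imply

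$$Z+\frac{\theta-\sigma/2}{p}\,r^2\le A(y,\rho)\le\eta\|\rho\|_A\lesssim\eta r. \tag{8.16}$$

By (8.3), $E^2\le Z+C\ell^2$. Combining this with (8.15) and (8.16) gives $r^2\lesssim\eta r+\ell^2+r^2/p$. This proves (8.14) for large $p$.

Now let Assumption 6.3 hold. We have the identities

$$Z=E^2+\frac12\sum_{\mathbf a}A(\psi_{\mathbf a},\rho_{\mathbf a}^2),\qquad\|\psi_{\mathbf a}\rho_{\mathbf a}\|_A^2=\int\psi_{\mathbf a}^2\mathcal K\nabla\rho_{\mathbf a}\cdot\nabla\rho_{\mathbf a}+A(\psi_{\mathbf a},\psi_{\mathbf a}\rho_{\mathbf a}^2).$$

Testing Assumption 6.3 with $\rho_{\mathbf a}^2$ and with $(1-\psi_{\mathbf a})\rho_{\mathbf a}^2$ yields

$$E^2\le Z,\qquad\sum_{\mathbf a}\|\psi_{\mathbf a}\rho_{\mathbf a}\|_A^2\le2Z.$$

On each element of the patch, $|\nabla\psi_{\mathbf a}|\ge h_K^{-1}$ and $\rho_{\mathbf a}\nabla\psi_{\mathbf a}=\nabla(\psi_{\mathbf a}\rho_{\mathbf a})-\psi_{\mathbf a}\nabla\rho_{\mathbf a}$. So the volume terms in $\ell^2$ are $\lesssim Z$. The multiplicative trace inequality then gives $\ell^2\lesssim Z+Z^{1/2}r$. With (8.15), we obtain $r^2\lesssim Z$ for $p\ge p''$.

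For $\theta=0$ and large $p$, (8.16) now gives $r\lesssim\eta$. For $\theta=0$ and $p=1$, we have $D_{\mathbf a}\rho_{\mathbf a}=\rho_{\mathbf a}$, so $A(y,\rho)=r^2$ and the same bound follows. For $\theta=\sigma$, the left side of (8.16) is $Z+\sigma r^2/(2p)$. Both terms are nonnegative. The first controls $r^2$ when $p\ge p''$, and the second does so when $p<p''$. ∎

Lemmas 8.7 and 8.8 prove cases (ii) and (iii) of Theorem 6.4.

*Proof of case (i).* We absorb the weak norm in (8.14) by duality, in the spirit of Schatz [21]. In a V-cycle, $y_j$ need not be orthogonal to $V_{j-1}$, so the absorption must take place over several levels at once.

Write $r_j:=r_j(y_j)$ and $\ell_j:=\ell_j(y_j)$ for $j\ge1$, and $r_0:=r_0(y_1)=0$. Fix $m$, let $p_0\ge\max(p',\bar p(m))$, and apply (8.10) to $y=y_{k+1}$. For $j\in\mathcal I_k\cup\{k\}$,

$$\|y_j-y_{k+1}\|_A\le\sum_{l\in\mathcal I_k\cup\{k\}}\eta_l.$$

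Since the seminorms in (8.10) are bounded by the energy norm, we obtain

$$\sum_{j\in\mathcal I_k}\ell_j^2\le C\Big(r_k^2+\frac1m\sum_{j\in\mathcal I_k}r_j^2\Big)+C_m\sum_{l\in\mathcal I_k\cup\{k\}}\eta_l^2,$$

with $C$ independent of $m$.

Add these inequalities, taking $k=0$ with multiplicity $m$ and each $k=1,\dots,J-1$ once. Every $j\in\{1,\dots,J\}$ then belongs to at least $m$ and at most $2m$ of the sets $\mathcal I_k$, counted with multiplicity. Because $r_0=0$,

$$\sum_{j=1}^J\ell_j^2\le\frac{3C}m\sum_{j=1}^Jr_j^2+C_m\sum_{j=0}^J\eta_j^2.$$

Insert this into the sum of (8.14) over $j$. Choose $m$, depending only on the data, so large that the term with $1/m$ is absorbed. This gives $\sum_jr_j^2\lesssim\sum_j\eta_j^2$. Lemma 8.7 completes the proof, with $p_*:=\max(p',\bar p(m))$. ∎

**Remark 8.9** (a safeguard). The threshold need not be known if, with $\theta=0$, each step minimizes the error over the span of the restricted and the block-Jacobi directions. Both come from the same patch solves. The block-Jacobi direction guarantees $\eta_j^2\ge r_j(y_j)^2/(d+1)$. By Lemma 8.7, this V-cycle is robust for all degrees under Assumptions 6.1 and 6.2. The proof of Theorem 6.5 applies to it unchanged.

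## 9. Proofs of Propositions 6.7 and 6.8

Let $\mathcal B\subset V_1$ be the space of *bubbles*, that is, of functions vanishing on all element boundaries. Let $\mathcal S$ be its $A$-orthogonal complement in $V_1$. A bubble supported in $K$ lies in $V_1^{\mathbf a}$ if $\mathbf a$ is a vertex of $K$, and is orthogonal to $V_1^{\mathbf a}$ otherwise.

### 9.1. Proof of Proposition 6.7

The splitting $V_1=\mathcal B\oplus\mathcal S$ is computed elementwise, so it also splits each $V_1^{\mathbf a}$. The positive semidefinite operator $T:=\sum_{\mathbf a}P_{1,\mathbf a}$ therefore preserves $\mathcal S$ and equals $(d+1)I$ on $\mathcal B$.

A Bernstein basis function attached to an element boundary belongs to at most $d$ patch spaces. Hence

$$\operatorname{tr}(T|_{\mathcal S})=\sum_{\mathbf a}\dim(\mathcal S\cap V_1^{\mathbf a})\le d\dim\mathcal S.$$

If the mesh has $F$ interior faces, then $\dim\mathcal S\ge F\binom{p_1-1}{d-1}$. The bubbles in $V_0$ are orthogonal to $\mathcal S$. So the subspace $\mathcal S':=\{y\in\mathcal S:y\perp V_0\}$ has codimension at most $F\binom{p_0+d-1}{d-1}$ in $\mathcal S$. For $R_0(d)$ large enough, this gives

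$$\dim\mathcal S'\ge\frac{2d}{2d+1}\dim\mathcal S>0.$$

Consequently, some $y_2\in\mathcal S'$ of unit energy satisfies $0\le\mu:=A(y_2,Ty_2)\le d+\frac12$.

We may assume $R_0\ge d+1$, so that $p_1\ge p_0+d$. By a dimension count, there is a bubble $y_1$ of unit energy, supported in one element $K$, that is $L^2$-orthogonal to $\mathbb P_{p_0-2}(K)$. Integration by parts shows $y_1\perp V_0$.

The coarse step leaves $y:=y_1+y_2$ unchanged. For every $\lambda\in\mathbb R$,

$$\|y-\lambda Ty\|_A^2\ge\big(1-\lambda(d+1)\big)^2+(1-\lambda\mu)^2\ge\frac{(d+1-\mu)^2}{(d+1)^2+\mu^2}\ge\frac1{8(d+1)^2}.$$

Since $\|y\|_A^2=2$, the claim follows. ∎

### 9.2. Proof of Proposition 6.8

Neither mesh below has an interior vertex, so $V_0=\{0\}$. Let $B$ map the error to the smoothing direction. In both cases $B$ is the identity on bubbles, so the quadratic form $A(y,By)$ takes positive values for $p\ge3$. If it also takes a negative value, then it vanishes at some $y\ne0$, and the solver stalls at that error.

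*Part (a).* Let the common edge join $\mathbf a=(1,0)$ and $\mathbf b=(0,1)$, and let $\mathcal J_p$ be equidistant interpolation. The local spaces of $\mathbf a$ and $\mathbf b$ equal $V_1$, and the other two consist of bubbles. For $y\in\mathcal S$ we thus have

$$By=y-g,\qquad g:=\mathcal J_p\big((1-\psi_{\mathbf a}-\psi_{\mathbf b})y\big)\in\mathcal B.$$

It follows that

$$A\big(y+g/2,\,B(y+g/2)\big)=\|y\|_A^2-\tfrac14\|g\|_A^2. \tag{9.1}$$

Let $y$ be the projection onto $\mathcal S$ of $\psi_{\mathbf a}\psi_{\mathbf b}T_{p-2}(\psi_{\mathbf a}-\psi_{\mathbf b})$, where $T_{p-2}$ is the Chebyshev polynomial. Then $\|y\|_A\le Cp^2$. On the common edge, $y$ is a polynomial of degree $p$ in $x_1$ with leading coefficient $-2^{2p-5}$, while $g$ vanishes.

In the lower triangle, the coefficient of $x_1^p$ is the same on all lines parallel to this edge. On the line $x_1+x_2=1-1/p$, the polynomial $y-pg$ vanishes at the $p$ interpolation nodes. Hence, on that line,

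$$y-pg=-2^{2p-5}\prod_{k=0}^{p-1}(x_1-k/p).$$

At $x_1=1/(2p)$, its modulus is at least $2^{2p-7}p^{-p}(p-2)!\ge2^{-7}p^{-2}(4/\mathrm e)^p$. Polynomial inverse inequalities bound the maximum norm on $V_1$ by a fixed power of $p$ times the energy norm. So $\|g\|_A$ grows exponentially, and (9.1) is negative for large $p$.

*Part (b).* For $0<\delta<1/2$, take the vertices

$$\mathbf a=(0,0),\quad\mathbf b=(1,0),\quad\mathbf c=(2,\delta),\quad\mathbf b'=(0,-1),\quad\mathbf c'=(0,1).$$

The mesh consists of $K_0=[\mathbf a,\mathbf b,\mathbf c]$, $[\mathbf a,\mathbf b',\mathbf b]$, and $[\mathbf a,\mathbf c,\mathbf c']$. The patch of $\mathbf a$ is all of $\Omega$. Let $P^\infty_{\mathbf z}$ be the energy projection onto $H_0^1(\omega^{\mathbf z})$, and set

$$Q(y):=\sum_{\mathbf z}A(P_{\mathbf z}^\infty y,\ \psi_{\mathbf z}P_{\mathbf z}^\infty y).$$

For $\mathbf z\ne\mathbf a$ and $\rho\in H_0^1(\omega^{\mathbf z})$, we claim that $\|\rho\nabla\psi_{\mathbf z}\|\le C\|\nabla\rho\|$ uniformly in $\delta$. Outside $K_0$, this is the Friedrichs inequality. On $K_0$, we have $|\nabla\psi_{\mathbf z}|\le C/\delta$, and vertical sections have length at most $\delta$. The function $\rho$ vanishes at their upper ends if $\mathbf z=\mathbf b$, and at their lower ends if $\mathbf z=\mathbf c$. The claim follows, so the terms with $\mathbf z\ne\mathbf a$ contribute at most $C\|\nabla y\|^2$ to $Q(y)$.

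Fix a smooth cutoff $\chi$, supported in the disk of radius $1/4$ around $(1/2,0)$ and equal to one near its center. Put $y:=\chi(1-\sqrt\delta\,\psi_{\mathbf a})$. Since $\psi_{\mathbf a}=1-x_1+x_2/\delta$ on $K_0$,

$$\|\nabla y\|\le C,\qquad\|\nabla\psi_{\mathbf a}\|_{L^1}\le C,\qquad\int\chi^2|\nabla\psi_{\mathbf a}|^2\ge c/\delta.$$

Therefore

$$A(y,\psi_{\mathbf a}y)=\int\psi_{\mathbf a}|\nabla y|^2+\int y\nabla y\cdot\nabla\psi_{\mathbf a}\le C-c(1-\sqrt\delta)\delta^{-1/2}.$$

Fix $\delta$ so small that $Q(y)<0$. As $p\to\infty$, we have $P_{1,\mathbf z}P_1y=P_{1,\mathbf z}y\to P_{\mathbf z}^\infty y$ in $H^1$. By (8.2), $A(P_1y,BP_1y)\to Q(y)<0$. ∎

## 10. Conclusions and future work

Hat-function weights applied to Bernstein–Bézier coefficients form a degree-preserving partition of unity with an explicit energy identity. This identity gives a discrete Caccioppoli inequality and a Gårding inequality for restricted Schwarz smoothing. Above a fixed coarsest degree, and under the hypotheses of section 6, these lead to a $p$- and $J$-robust V-cycle and to a W-cycle whose contraction factor tends to zero algebraically in $p$. The estimator of that W-cycle is asymptotically exact.

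We have not determined the size of the degree threshold, nor whether the exponent $1/2$ is optimal, and we report no numerical experiments. It also remains open whether the V-cycle factor tends to zero uniformly in $J$, and whether nodal weighting is $p$-robust for some family of nonequidistant simplicial nodes. For the last question, the weighted Schwarz methods used with spectral elements [13, 24] and the analysis of nonsymmetric two-level methods in [17] are natural points of comparison.
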